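# Sharp Sample Exponents for Robustly Learning Gaussian Single-Index Models with a Prominent Hermite Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider agnostically learning $\sigma(\mathbf w^*\cdot\mathbf x)$ under the Gaussian distribution on $\mathbb R^d$, where the first nonzero Hermite coefficient of the normalized link $\sigma$ has degree $k$ and magnitude at least $c$. For constant $c$, Wang, Zarifis, Diakonikolas and Diakonikolas reach error $O(\mathrm{OPT})+\epsilon$ with about $d^{\lceil k/2\rceil}$ samples, which is nearly optimal for correlational queries.

We determine how far this can be improved with general statistical queries (SQ). If $c^2\binom ks>1$, then about $d^s$ samples suffice in polynomial time. We construct bounded smooth links showing that this threshold is sharp for SQ algorithms: up to a factor $1+o(1)$ for fixed $s$ as $k\to\infty$, and up to a factor $O(s^4)$ always. In particular, nearly linear sample size suffices whenever $k>1/c^2$, and the worst exponent of $d$ over all $k$ is $(1+o(1))\log_2(1/c)$.

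## 1 Introduction

A single-index model (SIM) predicts a label by applying a link $\sigma:\mathbb R\to\mathbb R$ to one projection $\mathbf w\cdot\mathbf x$ of the input. For Gaussian inputs, the cost of gradient methods is governed by the *information exponent* $k$, the lowest degree in the Hermite expansion of $\sigma$ [BGJ21, DNGL23]. Correlational statistical query (CSQ) algorithms need about $d^{k/2}$ samples [DLS22]. Algorithms that transform the labels can do better [MM18, CM20], and their cost is governed by the *generative exponent* [DPLB24].

We work in the agnostic model, in the formulation of [WZDD24].

**Problem 1.1 (Robustly Learning Gaussian SIMs).** Let $\sigma$ be known, let $\mathbf x\sim\mathcal N(0,\mathbf I_d)$, and let $y$ be an arbitrary real label. Put $\mathcal L(\mathbf w)=\mathbb E[(\sigma(\mathbf w\cdot\mathbf x)-y)^2]$. Let $\mathbf w^*$ minimize $\mathcal L$ over unit vectors, and put $\mathrm{OPT}=\mathcal L(\mathbf w^*)$. A learner has *ratio* $C$ if, given $\epsilon\in(0,1)$ and i.i.d. samples, it returns with probability at least $9/10$ a unit vector $\widehat{\mathbf w}$ with $\mathcal L(\widehat{\mathbf w})\le C\,\mathrm{OPT}+\epsilon$.

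Write $\sigma=\sum_jc_jh_j$ in the orthonormal Hermite basis, and let $z\sim\mathcal N(0,1)$.

**Assumption 1 (Family of Link Functions).** We have $\mathbb E[\sigma(z)^2]=1$ and, for some $k\ge1$:

- (i) $c_0=\dots=c_{k-1}=0$ and $|c_k|\ge c>0$;
- (ii) $\mathbb E[\sigma(z)^4]\le B_4<\infty$;
- (iii) $\mathbb E[\sigma'(z)^2]=\sum_jjc_j^2\le C_*<\infty$.

Let $\mathcal F(k,c)$ be the set of links satisfying this assumption for some $B_4$ and $C_*$.

In [WZDD24] the coefficient $c_k$ is required to be *prominent*, meaning that $c$ is an absolute constant. That work obtains ratio $O(C_*)$ from $\tilde O(d^{\lceil k/2\rceil}+d/\epsilon)$ samples, and compares this with the CSQ lower bound. Links of arbitrarily large generative exponent exist [DPLB24], so one might expect $d^{k/2}$ to be the worst case for general SQ algorithms too. However, it was not known whether those links can have a prominent coefficient. This raises the following question:

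> *As a function of $k$ and $c$, how many samples does efficient robust learning of $\mathcal F(k,c)$ require?*

The answer is a staircase whose steps lie at the binomial coefficients.

**Theorem 1.2 (Main Result, Informal).** *There is an absolute constant $A$ such that the following hold.*

1. *If $1\le s\le k/2$ and $c^2\binom ks>1$, every link in $\mathcal F(k,c)$ has a polynomial-time learner of constant ratio that uses $\tilde O(d^s+d/\epsilon+1/\epsilon^2)$ samples. If $c^2\binom ks\ge2$, the ratio is $(2/c)^{O(1)}C_*$.*
2. *If $1\le s<k/2$ and $c^2\binom ks\le1/(As^4)$, then $\mathcal F(k,c)$ contains a bounded smooth link for which efficient SQ learners need sample size $\tilde\Omega(d^{\min\{s+1,k/2\}})$.*
3. *For fixed $s\ge1$ and $\delta>0$ and all large $k$, the condition $c^2\binom ks\le1-\delta$ already gives the lower bound $\tilde\Omega(d^{s+1/2})$. For even $k$ it gives $\tilde\Omega(d^{s+1})$.*

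The lower bounds hold when $\mathrm{OPT}=0$, so they apply to every ratio. They also apply to improper learners.

We say that the *sample exponent* of $\mathcal F(k,c)$ is at most $a$ if each of its links has a polynomial-time, constant-ratio learner using $\tilde O(d^a)$ samples for fixed $\epsilon$. We say that it is at least $a$ if one of its links has an SQ lower bound of $\tilde\Omega(d^a)$. Throughout, the link is fixed and $d\to\infty$.

**Corollary 1.3.** *The sample exponent takes the following values.*

| Regime | Bound of [WZDD24] | Sample exponent |
|---|---|---|
| $k>1/c^2$ | $\lceil k/2\rceil$ | at most $1$ |
| $c^2=k^{-a}$, with $a>1$ not an integer and $k$ large | $\lceil k/2\rceil$ | exactly $\lceil a\rceil$ |
| $c^2=2^{-H(\alpha)k}$, with $0<\alpha<1/2$ and $k\to\infty$ | $\lceil k/2\rceil$ | $(\alpha+o(1))k$ |
| $c^2\le2^{-k-2}$ and $k\ge3$ | $\lceil k/2\rceil$ | at least $k/2$ |
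| worst $k$, as $c\to0$ | unbounded | $(1+o(1))\log_2(1/c)$ |

*Here $H$ is the binary entropy function.*

Thus, for constant $c$ and $k\ge 2/c^2$, the guarantee $O(C_*)\mathrm{OPT}+\epsilon$ needs only nearly linear sample size. An exponent of $(1/2-o(1))k$ is necessary only when $c^2\le2^{-(1-o(1))k}$.

Some gaps remain. We do not know whether the factor $s^4$ is needed. For odd $k$, the bounds in part 3 and in the fourth row of the table are half a step below the upper bounds. The parameters $B_4$ and $C_*$ of our hard links are finite and independent of $d$, but we do not estimate them. Appendix B compares our results with prior work.

### 1.1 Preliminaries

Let $\varphi$ be the standard normal density. For functions, $\|\cdot\|_r$ is the Gaussian $L^r$ norm. We write $[u]_B$ for $u$ clipped to $[-B,B]$. The symbol $\lesssim$ hides absolute constants. Let $L_j$ be the Laguerre polynomials. They are orthonormal for $e^{-u}du$ on $[0,\infty)$ and satisfy $\int_0^\infty u^2L_j^2e^{-u}du=6j^2+6j+2$.

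We use the following classical facts.

- **(F1)** $h_j(\rho a+\sqrt{1-\rho^2}\,b)=\sum_i\binom ji^{1/2}\rho^i(1-\rho^2)^{(j-i)/2}h_i(a)h_{j-i}(b)$.
- **(F2)** $|h_j(t)|\le e^{t^2/4}$ [Ind61], and $\beta_j:=\sup_th_j(t)^2\varphi(t)\lesssim(j+1)^{-1/6}$ [Sze75, §8.91].
- **(F3)** $\mathbb E[h_j(z)^2\cos(\xi z)]=L_j(\xi^2)e^{-\xi^2/2}$.
- **(F4)** (Gauss quadrature.) Some distribution with positive masses on exactly the $r$ zeros of $h_r$ matches the Gaussian moments up to degree $2r-1$.
- **(F5)** (Hypercontractivity.) A polynomial $p(\mathbf x)$ of degree $j$ has $\|p\|_r\le(r-1)^{j/2}\|p\|_2$ for $r\ge2$.

The normalized Hermite tensor satisfies $\langle\mathbf{He}_j(\mathbf x),\mathbf w^{\otimes j}\rangle=h_j(\mathbf w\cdot\mathbf x)$ for unit $\mathbf w$, and $\|\langle\mathbf{He}_j,\mathbf T\rangle\|_2\le\|\mathbf T\|_F$.

A *channel* is a pair $(z,Y)$ of real random variables with $z\sim\mathcal N(0,1)$ and $\mathbb EY^2<\infty$. We use the following terms.

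- The channel is *$m$-blind* if $\mathbb E[h_j(z)\mid Y]=0$ for $1\le j\le m$.
- It has *order $k$* if $k$ is the least $j\ge1$ with $\mathbb E[Yh_j(z)]\ne0$.
- Its *strength* is then $\mathbb E[Yh_k(z)]^2/\mathbb EY^2$.

The generative exponent $\mathrm{GE}(\sigma)$ is the least $m$ for which $(z,\sigma(z))$ is not $m$-blind.

An SQ algorithm with sample size $n\ge1$ accesses the data through the oracle $\mathrm{VSTAT}(n)$ [FGR+17]. Given a query $f(\mathbf x,y)\in[0,1]$ with mean $b$, the oracle returns $b$ up to an error of $\max\{1/n,\sqrt{b(1-b)/n}\}$. We call the algorithm efficient if it makes $\mathrm{poly}(d)$ queries.

### 1.2 Technical Overview

**The Binomial Inequality.** The product $h_sh_{k-s}$ equals $\binom ks^{1/2}h_k$ plus terms of lower degree, and $\sigma$ is orthogonal to those terms. Cauchy–Schwarz gives $\mathbb E[\sigma^2h_s^2]\ge c_k^2\binom ks$. If this exceeds $1$, the *squared* label correlates with a Hermite polynomial of degree at most $2s$. We show that the correlation survives clipping and adversarial noise, so unfolding a tensor of order at most $2s$ gives a warm start.

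**Links at the Threshold.** Most of the work goes into showing that this inequality is essentially the only obstruction to hardness, even though a hard link must defeat every transformation of the label. The construction has three steps.

1. Equality would require $\sigma\propto h_{k-s}/h_s$, which has poles. We use Hilbert transforms to build a smooth substitute $g$ whose coefficients below degree $k$ vanish exactly.
2. A large value of $g(z)$ reveals that $|z|$ is large. We hide this by emitting the same value as a *decoy* at typical points $z$. Decoys shift the regression function by a constant, and their cost in $\mathbb EY^2$ nearly matches the inequality.
3. We turn the random label into a smooth deterministic link while keeping every moment identity exact.

## 2 Construction of Hard Link Functions

Call a link *tame* if it is $C^\infty$, has compactly supported derivative, and has mean $0$ and variance $1$. Tame links satisfy parts (ii) and (iii) of Assumption 1.

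**Proposition 2.1 (Hard Links).** *Let $s\ge1$ and $k\ge2s+1$. For each item below, there is a tame link of information exponent $k$ with the stated properties.*

- (a) $\mathrm{GE}(\sigma)\ge\min\{k,2s+2\}$ *and* $c_k^2\gtrsim s^{-4}\binom ks^{-1}$.
- (b) *If $k\ge k_0(s,\delta)$, then $\mathrm{GE}(\sigma)\ge2s+1$ and $c_k^2\ge(1-\delta)\binom ks^{-1}$. For even $k$, also $\mathrm{GE}(\sigma)\ge2s+2$.*
- (c) $\mathrm{GE}(\sigma)=k$ *and* $c_k^2\ge2^{-k-2}$.

### 2.1 The Binomial Inequality and a Near-Extremal Profile

We begin with the bound that the construction must match.

**Lemma 2.2 (Binomial Inequality).** *Under Assumption 1, for $1\le s\le k$,*
$$\mathbb E[\sigma h_sh_{k-s}]=c_k\binom ks^{1/2}.$$
*Consequently, if $\mathrm{GE}(\sigma)>2s$, then $c_k^2\binom ks\le1$.*

*Proof.* The leading coefficient of $h_j$ is $1/\sqrt{j!}$. Hence $h_sh_{k-s}-\binom ks^{1/2}h_k$ has degree below $k$, which proves the identity. Cauchy–Schwarz then gives $c_k^2\binom ks\le\mathbb E[\sigma^2h_s^2]$. If $\mathrm{GE}(\sigma)>2s$, then $\mathbb E[h_s^2\mid\sigma]=1$, so the right side equals $1$. ∎

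**Lemma 2.3 (Profile).** *Let $s\ge1$ and $k>2s$. There is a function $g$ of polynomial growth, orthogonal to all polynomials of degree below $k$, such that $\mathbb E[gh_k]=\binom ks^{-1/2}$ and*
$$\big\|gh_i-\mathbb 1\{i=s\}\,h_{k-s}\big\|_2\lesssim\sqrt s\,k^{-1/12}\qquad(0\le i\le s).$$

*Proof.* For a Schwartz function $f$, let $\mathcal Hf(t)=\mathrm{p.v.}\int f(u)/(t-u)\,du$. This function is bounded. On $L^2(dt)$, the operator $\mathcal H$ is antisymmetric and has norm $\pi$. For every polynomial $p$,
$$p(t)\mathcal Hf(t)-\mathcal H(pf)(t)=\int\frac{p(t)-p(u)}{t-u}f(u)\,du.\tag{1}$$
Put $N=k-s$ and define
$$g=\sqrt s\,\big(h_N\,\mathcal H(h_{s-1}\varphi)+h_{s-1}\,\mathcal H(h_N\varphi)\big).$$
By antisymmetry and (1),
$$\mathbb E[gp]=\sqrt s\iint\frac{p(t)-p(u)}{t-u}\,h_N(t)h_{s-1}(u)\,\varphi(t)\varphi(u)\,dt\,du.$$
For $p=t^j$, the quotient equals $\sum_{a+b=j-1}t^au^b$. A term contributes only if $a\ge N$ and $b\ge s-1$. So the expectation vanishes for $j<k$, and it equals $\sqrt{s\,N!\,(s-1)!}$ for $j=k$. Dividing by $\sqrt{k!}$ gives the value of $\mathbb E[gh_k]$.

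Now take $f=h_j\varphi$ and $p=h_i$ in (1). The right side is $0$ if $i\le j$, and is $1/\sqrt{j+1}$ if $i=j+1$. Since $s\le N$, for $i\le s$ we obtain
$$gh_i-\mathbb 1\{i=s\}h_N=\sqrt s\,\big(h_N\,\mathcal H(h_ih_{s-1}\varphi)+h_{s-1}\,\mathcal H(h_ih_N\varphi)\big).$$
For any $a$ and $b$,
$$\|h_a\mathcal H(h_ih_b\varphi)\|_2^2\le\beta_a\pi^2\int h_i^2h_b^2\varphi^2\,dt\le\pi^2\beta_a\beta_b.$$
The claim follows from (F2), because $N\ge k/2$. ∎

### 2.2 Hiding the Profile with Decoys

**Lemma 2.4 (Decoy Channel).** *Let $p_0,\dots,p_r$ be polynomials whose span $\mathcal P$ contains the constants. Let $e_0,\dots,e_r$ be bounded functions with $\mathbb E[e_ap_b]=\mathbb 1\{a=b\}$. Let $g$ and $\Lambda$ have polynomial growth, with $g$ orthogonal to $\mathcal P$. Let $\omega:\mathbb R\to(0,1]$ be bounded away from zero. Suppose that for all $t$ and $z$,*
$$F(t,z):=\Lambda(t)-\sum_ap_a(t)e_a(z)\ge0,\qquad\omega(z)+\int\omega(t)F(t,z)\varphi(t)\,dt\le1.\tag{2}$$
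*Then there is a channel such that*

- $\mathbb E[p(z)\mid Y]=\mathbb E[p(z)]$ *for all $p\in\mathcal P$;*
- $\mathbb E[Y\mid z]-g(z)$ *is constant;*
- $\mathbb EY^2=\mathbb E[g^2\Lambda/\omega]$.

*Proof.* Given $z$, draw $T\in\mathbb R\cup\{\bot\}$ as follows. With probability $\omega(z)$, set $T=z$. With sub-probability density $\omega(t)F(t,z)\varphi(t)$, set $T=t$; this is a decoy. With the remaining probability, set $T=\bot$. By (2), this is a valid distribution. Let $Y=g(T)/\omega(T)$, and let $Y=0$ when $T=\bot$.

For $p\in\mathcal P$, biorthogonality gives $\mathbb E_z[F(t,z)p(z)]=\Lambda(t)\mathbb E[p]-p(t)$. So for every Borel set $S\subseteq\mathbb R$,
$$\mathbb E[p(z)\mathbb 1\{T\in S\}]=\int_S\omega(t)\big(p(t)+\Lambda(t)\mathbb E[p]-p(t)\big)\varphi(t)\,dt=\mathbb E[p]\int_S\omega\Lambda\varphi\,dt.$$
Taking $p=1$ shows that $T$ has density $\omega\Lambda\varphi$ on $\mathbb R$, which gives the formula for $\mathbb EY^2$. For general $p$, the display shows that $\mathbb E[p(z)\mid T]=\mathbb E[p]$ on $\{T\ne\bot\}$. Subtracting from the total expectation gives the same on $\{T=\bot\}$. Finally,
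$$\mathbb E[Y\mid z]=g(z)+\int g(t)F(t,z)\varphi(t)\,dt=g(z)+\mathbb E[g\Lambda].\qquad∎$$

For even $k$ we will also *symmetrize*, replacing $(z,Y)$ by $(\pm z,Y)$ with an independent uniform sign. This makes $\mathbb E[h_j(z)\mid Y]$ vanish for odd $j$ and leaves it unchanged for even $j$. It preserves the order and the strength.

We apply Lemma 2.4 twice, each time with the profile $g$ of Lemma 2.3. The resulting channels have order $k$ and strength $\binom ks^{-1}/\mathbb EY^2$.

**Lemma 2.5 (Uniform Bound).** *For even $k\ge2s+2$, there is a $(2s+1)$-blind channel of order $k$ and strength $\gtrsim s^{-4}\binom ks^{-1}$.*

*Proof.* Take $p_a=h_a^2$ for $0\le a\le s$. These span the even polynomials of degree at most $2s$. Define
$$e_a(z)=\int_0^\infty L_a(u)e^{-u/2}\cos(\sqrt u\,z)\,du.$$
By (F3), $\mathbb E[e_ah_b^2]=\int_0^\infty L_aL_be^{-u}du=\mathbb 1\{a=b\}$. Cauchy–Schwarz with the weight $6(a+1)^2+u^2$ gives
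$$|e_a(z)|^2\le12(a+1)^2\cdot\frac{\pi}{2\sqrt6\,(a+1)}\le9(s+1).$$
Set $M=3\sqrt{s+1}$, $\Lambda=M\sum_{a\le s}h_a^2$ and $\omega\equiv1/(1+2M(s+1))$. Then $0\le F\le2\Lambda$, so (2) holds. By Lemma 2.3,
$$\mathbb EY^2\lesssim s^2\sum_{a\le s}\|gh_a\|_2^2\lesssim s^4.$$
Symmetrizing makes the channel $(2s+1)$-blind. ∎

To get the constant $1$, we place the decoys near the zeros of $h_s$.

**Lemma 2.6 (Sharp Constant).** *Fix $s$. As $k\to\infty$, there are $2s$-blind channels of order $k$ and strength at least $(1-o(1))\binom ks^{-1}$. For even $k$ they can be taken $(2s+1)$-blind.*

*Proof.* Fix $\delta\in(0,1)$, and define $\rho\in(0,1)$ by $\rho^{-2s}=1+\delta$. Use the basis $p_j=h_j$ for $j<2s$, together with $p_{2s}=h_s^2$.

Let $\xi$ follow the Gauss quadrature on the zeros of $h_s$, and let $G\sim\mathcal N(0,1)$ be independent of it. Write the density of $\rho\xi+\sqrt{1-\rho^2}\,G$ as $D\varphi$. This is a finite mixture of Gaussians of variance below $1$, so $D$ is bounded. By (F1),
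$$\mathbb E[Dh_j]=\rho^j\,\mathbb E[h_j(\xi)],$$
which vanishes for $1\le j<2s$.

Expand $h_s^2=1+\sum_{j=1}^{2s}a_jh_j$. Since $h_s(\xi)=0$, we have $a_{2s}\mathbb E[h_{2s}(\xi)]=-1$. Hence $\mathbb E[Dh_s^2]=1-\rho^{2s}$. It follows that
$$e_{2s}:=(1+\delta)(1-D)$$
has the required biorthogonality, and $e_{2s}\le1+\delta$ everywhere.

For $j<2s$, choose biorthogonal functions $e_j$ in the span of the $p_b\mathbb 1_{[0,1]}$. This is possible because the $p_b$ are linearly independent on $[0,1]$. Let $M$ bound all the $|e_j|$ for $j\le 2s$, and set
$$\Lambda=(1+\delta)h_s^2+M\sum_{j<2s}|h_j|.$$
Then $0\le F\le(M+2)\Lambda$.

Let $\omega$ equal $1-\delta$ outside a large interval and a small positive constant inside it. Choose these so that $\omega\le1-\delta$ and $(M+2)\mathbb E[\omega\Lambda]\le\delta$. Then (2) holds. The terms $|h_j|$ with $j<2s$ grow more slowly than $h_s^2$, so
$$\Lambda/\omega\le\frac{1+2\delta}{1-\delta}\,h_s^2+M'$$
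for some $M'=M'(s,\delta)$. None of these choices depends on $k$.

By Lemma 2.3, $\|gh_s\|_2\to1$ and $\|g\|_2\to0$ as $k\to\infty$. Therefore $\limsup_k\mathbb EY^2\le(1+2\delta)/(1-\delta)$, and $\delta$ was arbitrary. For even $k$, symmetrize. ∎

The next lemma extends Lemma 2.5 to odd $k$.

**Lemma 2.7 (Raising the Order).** *An $m$-blind channel of order $k-1$ and strength $\kappa$ yields an $m$-blind channel of order $k$ and strength at least $\kappa/(2\pi e)$.*

*Proof.* Let $Y_1$ equal $Y$ with probability $1/2$, and otherwise the negative of an independent copy of $Y$. Then $(z,Y_1)$ is $m$-blind and has order $k-1$ and strength $\kappa/4$. Moreover, the law of $Y_1$ is symmetric. For an independent $G\sim\mathcal N(0,1)$, put
$$z'=\sqrt{1-1/k}\;z+G/\sqrt k,\qquad Y'=Y_1\,\mathrm{sign}(G).$$
By symmetry, $Y'$ is independent of $G$.

Use (F1) to expand $h_j(z')$ into terms $h_i(z)h_{j-i}(G)$. Suppose that $1\le j\le m$. The terms with $i\ge1$ have conditional mean zero given $(Y_1,G)$. The term with $i=0$ has conditional mean zero given $Y'$. So $(z',Y')$ is $m$-blind.

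In $\mathbb E[Y'h_j(z')]$, a term contributes only if $i\ge k-1$ and $j-i\ge1$. So this expectation vanishes for $j<k$. For $j=k$ it equals
$$(1-1/k)^{(k-1)/2}\sqrt{2/\pi}\;\mathbb E[Y_1h_{k-1}(z)].$$
Since $(1-1/k)^{k-1}\ge1/e$, the claim follows. ∎

### 2.3 From Channels to Smooth Links

Step 2 below is a form of classical purification [DWW51]. Step 3 adapts the moving-endpoint construction of [DPLB24].

**Lemma 2.8 (Smooth Purification).** *Suppose there is an $m$-blind channel of order $k$ and strength greater than $\kappa$. Then there is a tame link of information exponent $k$ with $\mathrm{GE}(\sigma)>m$ and $c_k^2>\kappa$.*

*Proof.* **Step 1: finitely many labels.** Every function of $Y$ is again $m$-blind. Consider the continuous linear map $f\mapsto(\mathbb E[f(Y)h_j(z)])_{j=1}^k$ on square-integrable functions of $Y$. Its range is finite-dimensional and simple functions are dense. So, on its range, it has a linear right inverse taking values in the simple functions. We can therefore approximate $Y$ in $L^2$ by a simple function of $Y$ with exactly the same $k$ correlations.

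Next, with a small probability, replace the label by an independent copy. This preserves blindness and order. We obtain a channel of strength greater than $\kappa$ with values $a_1,\dots,a_M$, where $M\ge2$, and with
$$\pi_i(z):=\Pr[Y=a_i\mid z]\ge\delta_0>0.$$

**Step 2: a step function.** Fix $K\ge k$. Over polynomials $P_1=0,P_2,\dots,P_M$ of degree at most $K$, minimize
$$\Phi=\mathbb E\Big[\max_i\big(P_i(z)+iz^{K+1}\big)-\sum_i\pi_i(z)P_i(z)\Big].$$
A minimizer exists, because $\Phi\ge\delta_0\mathbb E\max_i|P_i|-M\,\mathbb E|z|^{K+1}$.

The polynomials $P_i+iz^{K+1}$ are always distinct. So ties occur at finitely many points, and $\Phi$ is differentiable. At a minimizer, let $E_i$ be the interior of the set where index $i$ attains the maximum. These sets are finite unions of intervals, and they partition $\mathbb R$ up to finitely many points. Stationarity gives
$$\mathbb E[\mathbb 1_{E_i}h_j]=\mathbb E[\pi_ih_j]\qquad(0\le j\le K)\tag{3}$$
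for $i\ge2$. Summing over $i$ gives (3) for $i=1$ as well.

By (F4) and continuity, there are disjoint open intervals $I_0,\dots,I_k$ around the zeros of $h_{k+1}$ with the following property. For any choice of one point from each interval, the interpolatory weights that reproduce the Gaussian moments up to degree $k$ are positive.

As $K\to\infty$, (3) implies that $\mathbb 1_{E_i}\to\pi_i$ weakly in Gaussian $L^2$. Since $\delta_0\le\pi_i\le1-\delta_0$, for large $K$ every $E_i$ has an endpoint in every $I_l$. Fix such a $K$.

**Step 3: smoothing.** Fix $i$, and let $x=(x_1,\dots,x_r)$ list the finite endpoints of $E_i$. For $x$ near its initial value, there are smooth positive weights $\mu_l(x)$ with
$$\sum_l\mu_l(x)h_j(x_l)=\mathbb 1\{j=0\}\qquad(0\le j\le k).$$
To obtain them, select one endpoint in each $I_l$ and give all other endpoints a small constant weight. Then solve the Vandermonde system for the $k+1$ selected weights.

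Move each endpoint $x_l$ into $E_i$ with speed $\mu_l(x)/\varphi(x_l)$. For a short time $0\le\tau\le\tau_0$, this differential equation defines decreasing sets $E_i(\tau)$. They satisfy
$$\frac{d}{d\tau}\mathbb E[\mathbb 1_{E_i(\tau)}h_j]=-\sum_l\mu_lh_j(x_l)=0\qquad(1\le j\le k).\tag{4}$$
Choose one $\tau_0$ for all $i$, and a smooth probability density $\chi$ with compact support in $(0,\tau_0)$. Define
$$\sigma_0(z)=\sum_ia_i\int\chi(\tau)\,\mathbb 1_{E_i(\tau)}(z)\,d\tau.$$
Each endpoint moves smoothly with nonzero speed. Hence $\sigma_0$ is $C^\infty$ with compactly supported derivative.

The sets $E_i(\tau)$, together with $\emptyset$, are closed under intersection. For $1\le j\le m$, the signed measure $h_j\varphi\,dz$ vanishes on all of them by (3), (4) and blindness. It also vanishes on $\mathbb R$. So it vanishes on the $\sigma$-field they generate, with respect to which $\sigma_0$ is measurable. Thus $(z,\sigma_0(z))$ is $m$-blind.

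By (3) and (4) again, $\mathbb E[\sigma_0h_j]=\mathbb E[Yh_j]$ for $1\le j\le k$. Moreover,
$$\mathbb E\sigma_0^2\le\sum_ia_i^2\Pr[z\in E_i]=\mathbb EY^2.$$
Centering and normalizing $\sigma_0$ gives the required link. ∎

### 2.4 Proof of Proposition 2.1

By Lemma 2.8, it suffices to construct channels.

For (c), let $Y\in\{\pm1\}$ have $\mathbb E[Y\mid z]=h_k(\sqrt2z)e^{-z^2/2}$. This lies in $[-1,1]$ by (F2). A change of variables gives
$$\mathbb E[Yp(z)]=2^{-1/2}\,\mathbb E[h_k(z)p(z/\sqrt2)].$$
So the channel has order $k$ and strength $2^{-k-1}$. It is $(k-1)$-blind, because every function of a binary label is affine.

For (a), there are three cases. If $k$ is even, use Lemma 2.5. If $k\ge2s+3$ is odd, apply Lemma 2.5 with $k-1$ and then Lemma 2.7, noting that $\binom{k-1}s\le\binom ks$. If $k=2s+1$, use (c) and $\binom ks\ge2^k/(k+1)$.

Part (b) follows from Lemma 2.6. ∎

## 3 Statistical Query Lower Bound

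A large generative exponent implies SQ hardness [DPLB24]. We include a short proof of a version that covers noiseless labels and improper hypotheses.

**Proposition 3.1.** *Let $\sigma$ have mean $0$, variance $1$ and $\mathrm{GE}(\sigma)\ge m$. Suppose an algorithm makes $q\ge1$ queries to $\mathrm{VSTAT}(n)$. Suppose that for every unit $\mathbf w$, on labels $y=\sigma(\mathbf w\cdot\mathbf x)$, it returns a function of squared error at most $1/2$ with probability at least $2/3$. Then*
$$n=\Omega_m\big((d/\log(2q))^{m/2}\big).$$

*Proof.* We may assume that $d/\log(2q)$ exceeds a large absolute constant. Let $P_{\mathbf w}$ be the law of $(\mathbf x,y)$, and let $P_0$ be the product of its marginals. For a set $S$ of unit vectors of uniform measure at least $1/(20q)$, let $P_S$ be the average of $P_{\mathbf w}$ over $S$. We claim that
$$\chi^2(P_S\|P_0)\le\Delta:=O_m\big((\log(2q)/d)^{m/2}\big).\tag{5}$$

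Put $\zeta_j(y)=\mathbb E[h_j(z)\mid\sigma(z)=y]$, so that $\mathbb E\zeta_j^2\le1$. For $r<1$, replace $\mathbf x$ by $r\mathbf x+\sqrt{1-r^2}\,\mathbf x'$, where $\mathbf x'$ is an independent standard Gaussian. By Mehler's formula, the smoothed $P_{\mathbf w}$ has density
$$1+\sum_{j\ge m}r^j\zeta_j(y)h_j(\mathbf w\cdot\mathbf x)$$
with respect to $P_0$. Let $r\to1$, and use the lower semicontinuity of $\chi^2$ under weak convergence. With $\rho=\mathbf w\cdot\mathbf w'$, this gives
$$\chi^2(P_S\|P_0)\le\mathbb E_{\mathbf w,\mathbf w'\in S}\sum_{j\ge m}|\rho|^j\le\mathbb E_{\mathbf w,\mathbf w'\in S}\frac{2|\rho|^m}{1-\rho^2}.$$
Put $p=2+\log(20q)$. By Hölder's inequality, the right side is at most $2e^2\|\rho\|_{2pm}^m\|(1-\rho^2)^{-1}\|_{2p}$, with norms taken over the whole sphere. There $\rho$ has density proportional to $(1-\rho^2)^{(d-3)/2}$. So $\|\rho\|_{2pm}\le\sqrt{2pm/d}$, and the last norm is $O(1)$ because $2p\le d/4$. This proves (5).

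Suppose now that $n<1/(2\Delta)$. Fix the algorithm's randomness, and answer each query $f$ with $a=\mathbb E_{P_0}f$. Write $b=\mathbb E_{P_{\mathbf w}}f$. Since $a(1-a)\le b(1-b)+|a-b|$, the answer is valid for $\mathbf w$ whenever $2n(a-b)^2\le a(1-a)$.

Let $S$ be the set of $\mathbf w$ that violate this condition with $b>a$. If $S$ had measure at least $1/(20q)$, Cauchy–Schwarz and (5) would give
$$\sqrt{a(1-a)/(2n)}<\mathbb E_{P_S}f-a\le\sqrt{a(1-a)\Delta},$$
which is impossible. The case $b<a$ is the same. So all $q$ answers are valid for at least $9/10$ of the vectors $\mathbf w$.

The output $h$ of this run does not depend on $\mathbf w$. Write $\sigma_{\mathbf w}=\sigma(\mathbf w\cdot\mathbf x)$. Error at most $1/2$ requires $h\neq0$ and $\langle h/\|h\|_2,\sigma_{\mathbf w}\rangle^2\ge1/2$. On the other hand,
$$\mathbb E_{\mathbf w}\langle h/\|h\|_2,\sigma_{\mathbf w}\rangle^2\le\big(\mathbb E_{\mathbf w,\mathbf w'}\langle\sigma_{\mathbf w},\sigma_{\mathbf w'}\rangle^2\big)^{1/2}\le d^{-1/2}.$$
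Thus the average success probability is at most $1/10+2d^{-1/2}<2/3$, a contradiction. ∎

## 4 Robust Learning via Squared Labels

The learner follows the two-stage plan of [WZDD24]: tensor unfolding [RM14], followed by gradient steps on the sphere. The main change is the tensor that is unfolded.

In this section, Assumption 1 holds with $c=|c_k|$, and $1\le s\le k/2$. We suppose that $\Gamma:=c^2\binom ks>1$, so in particular $c^2>2^{-k}$. For a sufficiently large absolute constant $A_0$, set
$$\gamma=1-\frac1\Gamma,\qquad B=\Big(\frac{12\cdot3^k}{\gamma}\Big)^2,\qquad\psi(u)=[u]_B^2,\qquad\eta=\frac{(\gamma c)^6}{A_0^sk}.$$
The notation $\tilde O$ hides logarithms and factors depending only on $k$ and $\gamma$.

We use one estimate on clipping. If $\mathbb EU^2\le4$ and $p(\mathbf x)$ is a polynomial of degree at most $k$, then Hölder's inequality and (F5) give
$$|\mathbb E[(U-[U]_b)p]|\le\|U\|_2\Pr[|U|>b]^{1/4}\|p\|_4\le3^{k/2+1}b^{-1/2}\|p\|_2.\tag{6}$$

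### 4.1 Initialization Procedure

**Lemma 4.1 (Signal in the Squared Label).** *For some $1\le l\le s$, the coefficient $\lambda=\mathbb E[\psi(\sigma(z))h_{2l}(z)]$ satisfies $|\lambda|\ge\gamma\Gamma/6^s$.*

*Proof.* By (F5), $\|h_sh_{k-s}\|_2\le3^{k/2}$. So Lemma 2.2 and (6) give
$$|\mathbb E[[\sigma]_Bh_sh_{k-s}]|\ge\sqrt\Gamma-\gamma/4.$$
Cauchy–Schwarz then gives $\mathbb E[\psi(\sigma)h_s^2]\ge\Gamma(1-\gamma/2)$. Since $\mathbb E[\psi(\sigma)]\le1=\Gamma(1-\gamma)$, we obtain
$$\mathbb E[\psi(\sigma)(h_s^2-1)]\ge\gamma\Gamma/2.$$
The polynomial $h_s^2-1$ is a combination of $h_2,h_4,\dots,h_{2s}$, and its norm is at most $3^s$. So one of these $s$ coefficients of $\psi(\sigma)$ has magnitude at least $\gamma\Gamma/(2\sqrt s\,3^s)\ge\gamma\Gamma/6^s$. ∎

The index $l$ depends only on the known link. Let $\mathrm{Mat}$ unfold a tensor of order $2l$ into a $d^l\times d^l$ matrix.

> **Algorithm 1: Squared-Label Tensor PCA**
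> 1. Draw $n=\tilde O(d^s)$ samples. Let $\widehat{\mathbf M}$ be the empirical mean of $\mathbf Z=\psi(y)\,\mathrm{Mat}(\mathbf{He}_{2l}(\mathbf x))$.
> 2. Compute a unit eigenvector $\widehat{\mathbf u}$ of $\widehat{\mathbf M}$ whose eigenvalue has the largest magnitude.
> 3. Reshape $\widehat{\mathbf u}$ into a $d\times d^{l-1}$ matrix. Return its top left singular vector $\mathbf w^0$.

**Proposition 4.2 (Initialization).** *Suppose $\mathrm{OPT}\le\eta$. With probability at least $49/50$, one of $\pm\mathbf w^0$ makes an acute angle $\theta$ with $\mathbf w^*$ such that $\tan\theta\le1/(2\sqrt k)$.*

*Proof.* **Adversarial noise.** Let $\mathbf u$ be the vectorization of $(\mathbf w^*)^{\otimes l}$, and put $R=\psi(y)-\psi(\sigma(\mathbf w^*\cdot\mathbf x))$. Then
$$\mathbb E\mathbf Z=\lambda\mathbf u\mathbf u^\top+\mathrm{Mat}(\mathbb E[R\,\mathbf{He}_{2l}]).$$
We have $|R|\le B^2$ and $\mathbb E|R|\le\mathbb E|y^2-\sigma(\mathbf w^*\cdot\mathbf x)^2|\le3\sqrt\eta$.

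Take $r=2k/s\ge4$. Testing against tensors of unit norm, and using Hölder's inequality and (F5), we get
$$\|\mathbb E[R\,\mathbf{He}_{2l}]\|_F\le(3\sqrt\eta)^{1-1/r}B^{2/r}r^s.$$
The three factors satisfy
$$(3\sqrt\eta)^{1-1/r}\le\frac{3\cdot2^s(\gamma c)^2}{A_0^{3s/8}\sqrt k},\qquad B^{2/r}\le\frac{12\cdot9^s}{\gamma},\qquad r^s\le2^s\binom ks,$$
where the first bound uses $k^{1/(2r)}\le2^s$. Their product is at most $36^{s+1}A_0^{-3s/8}\gamma\Gamma/\sqrt k$. By Lemma 4.1, this is at most $|\lambda|/(20\sqrt k)$ when $A_0$ is large.

**Sampling error.** We use [Tro16, Theorem I]. For independent, centered, symmetric $D\times D$ matrices $\mathbf S_i$, it gives
$$\mathbb E\Big\|\sum_i\mathbf S_i\Big\|\lesssim\sqrt{\log(2D)}\,\Big\|\sum_i\mathbb E\mathbf S_i^2\Big\|^{1/2}+\log(2D)\Big(\mathbb E\max_i\|\mathbf S_i\|^2\Big)^{1/2}.$$
For a unit vector $\mathbf v$, each of the $d^l$ coordinates of $\mathbf Z\mathbf v$ has second moment at most $B^4$. Hence $\|\mathbb E\mathbf Z^2\|\le B^4d^l$.

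By (F5), the $L^p$ norm of $\|\mathbf Z\|_F^2$ is at most $B^4d^{2l}(2p)^{2l}$. Taking $p=1+\log n$ gives
$$\mathbb E\max_{i\le n}\|\mathbf Z_i\|^2\le eB^4d^{2l}(2p)^{2l}.$$
Apply the matrix inequality with $\mathbf S_i=(\mathbf Z_i-\mathbb E\mathbf Z)/n$, and then Markov's inequality. For $n=\tilde O(d^l)$, we get $\|\widehat{\mathbf M}-\mathbb E\mathbf Z\|\le|\lambda|/(20\sqrt k)$ with probability at least $49/50$.

**Rounding.** Put $\nu=1/(10\sqrt k)$. We have shown that $\|\widehat{\mathbf M}/\lambda-\mathbf u\mathbf u^\top\|\le\nu$.

Suppose a matrix is within $\nu'<1$ of $\mathbf a\mathbf b^\top$ in operator norm, where $\mathbf a$ and $\mathbf b$ are unit vectors. Projecting the singular-vector equation onto $\mathbf a^\perp$ shows that its top left singular vector makes an angle with $\mathbf a$ whose sine is at most $\nu'/(1-\nu')$.

Applying this once shows that $\widehat{\mathbf u}$ is within $1.6\nu$ of $\pm\mathbf u$. Applying it again after reshaping gives $\sin\theta\le2\nu$. Therefore $\tan\theta\le3\nu$. ∎

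### 4.2 Optimization on the Sphere

Set $\epsilon_1=(c/100)\sqrt{\epsilon/C_*}$, $b_1=36\cdot3^k/\epsilon_1^2$ and $b_2=10\sqrt{B_4/\epsilon}$.

> **Algorithm 2: Gradient Steps with Warm Start**
> 1. Obtain $\mathbf w^0$ from Algorithm 1.
> 2. Starting from each of $\pm\mathbf w^0$, repeat the following $\lceil\log_4(1/\epsilon_1)\rceil$ times.
>    - On $\tilde O(d/\epsilon_1^2)$ fresh samples, compute the mean $\widehat{\mathbf g}$ of $[y]_{b_1}h_{k-1}(\mathbf w\cdot\mathbf x)(\mathbf I-\mathbf w\mathbf w^\top)\mathbf x$.
>    - Replace $\mathbf w$ by the normalization of $\mathbf w+\widehat{\mathbf g}/(c_k\sqrt k)$.
> 3. Draw $10^6B_4/\epsilon^2$ fresh samples. Of the two final vectors, return the one with the larger empirical mean of $[y]_{b_2}\sigma(\mathbf w\cdot\mathbf x)$.

**Lemma 4.3 (Contraction).** *Suppose $\mathrm{OPT}\le\eta$ and the conclusion of Proposition 4.2 holds. With probability at least $49/50$, one of the two final vectors has loss at most $(2+36C_*/(c^2k))\,\mathrm{OPT}+\epsilon/100$.*

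*Proof.* Write $\mathbf w^*=\cos\theta\,\mathbf w+\sin\theta\,\mathbf v$, where $\mathbf v\perp\mathbf w$ is a unit vector. For a unit vector $\mathbf a\perp\mathbf w$, the polynomial $p_{\mathbf a}=h_{k-1}(\mathbf w\cdot\mathbf x)(\mathbf a\cdot\mathbf x)$ has norm $1$. By (F1),
$$\mathbb E[\sigma(\mathbf w^*\cdot\mathbf x)p_{\mathbf a}]=c_k\sqrt k\cos^{k-1}\theta\sin\theta\;(\mathbf a\cdot\mathbf v).$$
Replacing the clean label by $y$ changes this by at most $\sqrt{\mathrm{OPT}}$. By (6), clipping changes it by at most a further $\epsilon_1/2$.

Hölder's inequality with exponent $\log b_1$, together with (F5), gives $\mathbb E[[y]_{b_1}^2p_{\mathbf a}^2]\le4e^2(2\log b_1)^k$. By Chebyshev's inequality and a union bound, with probability at least $49/50$ the sampling error has norm at most $\epsilon_1/2$ in every iteration. On this event,
$$\mathbf w+\frac{\widehat{\mathbf g}}{c_k\sqrt k}=\frac{\mathbf w^*}{\cos\theta}+\mathbf e,\qquad\|\mathbf e\|\le(1-\cos^k\theta)\tan\theta+\zeta,\qquad\zeta:=\frac{\sqrt{\mathrm{OPT}}+\epsilon_1}{c\sqrt k}\le\frac3{16\sqrt k}.$$

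If $\tan\theta\le1/(2\sqrt k)$, then $1-\cos^k\theta\le1/8$ and $\|\mathbf e\|\le1/4$. So the next angle is acute and satisfies
$$\tan\theta'\le2\|\mathbf e\|\le\tfrac14\tan\theta+2\zeta\le\frac1{2\sqrt k}.$$
By induction, the final angle has $\tan\theta\le\epsilon_1+3\zeta$. Finally,
$$\mathcal L(\mathbf w)\le2\,\mathrm{OPT}+4\sum_jc_j^2(1-\cos^j\theta)\le2\,\mathrm{OPT}+2C_*\tan^2\theta.$$
Substituting the values of $\zeta$ and $\epsilon_1$ gives the claim. ∎

### 4.3 Proof of Main Theorem

**Theorem 4.4.** *Algorithm 2 uses $\tilde O(d^s+C_*d/\epsilon)+O(B_4/\epsilon^2)$ samples and runs in time polynomial in this number. It solves Problem 1.1 with ratio $O(A_0^s(\gamma c)^{-6}C_*)$.*

*Proof.* Note that $C_*\ge k$. If $\mathrm{OPT}>\eta$, every unit vector has loss at most $2\,\mathrm{OPT}+8\le10\,\mathrm{OPT}/\eta$, which suffices.

Otherwise, let $\mathbf w_+$ be the vector given by Lemma 4.3, and let $\mathbf w_-$ be the other final vector. Put
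$$f_\pm=\sigma(\mathbf w_\pm\cdot\mathbf x),\qquad\Delta=\|f_+-f_-\|_2,\qquad\rho=\sqrt{\mathcal L(\mathbf w_+)}+\sqrt\epsilon/10.$$
Clipping is $1$-Lipschitz, and $\|\sigma-[\sigma]_{b_2}\|_2^2\le B_4/b_2^2$. Hence $\|[y]_{b_2}-f_+\|_2\le\rho$.

If $\Delta<4\rho$, both vectors have loss at most $25\rho^2$. If $\Delta\ge4\rho$, then $[y]_{b_2}(f_+-f_-)$ has mean at least $\Delta^2/2-\rho\Delta\ge\Delta^2/4$ and variance at most $b_2^2\Delta^2$. In that case, Chebyshev's inequality shows that line 3 selects $\mathbf w_+$ with probability at least $99/100$.

So, with total probability at least $9/10$, the output has loss at most
$$25\rho^2\le50\,\mathcal L(\mathbf w_+)+\epsilon/2\le O\big(C_*/(c^2k)\big)\,\mathrm{OPT}+\epsilon.\qquad∎$$

**Proof of Theorem 1.2.** Parts 2 and 3 follow from Proposition 2.1(a) and (b), combined with Proposition 3.1.

Part 1 follows from Theorem 4.4, whose bounds only improve as $|c_k|$ grows. For the statement about the ratio, use the least $s$ with $c^2\binom ks\ge2$. Then $\gamma\ge1/2$ and $2^{s-1}\le\binom k{s-1}<2/c^2$. Therefore $A_0^s=(2/c)^{O(1)}$. ∎

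**Proof of Corollary 1.3.** We take the rows in order.

1. Apply part 1 of Theorem 1.2 with $s=1$.
2. Apply part 1 with $s=\lceil a\rceil$ and part 2 with $s=\lfloor a\rfloor$.
3. Apply parts 1 and 2, using $\binom ks=2^{kH(s/k)+O(\log k)}$.
4. Apply Propositions 2.1(c) and 3.1.
5. Let $s_0$ be the least $s$ with $c^2\binom{2s}s>1$, so that $s_0=(1+o(1))\log_2(1/c)$. For $k\ge2s_0$, part 1 gives exponent at most $s_0$. For smaller $k$, the learner of [WZDD24] gives exponent $\lceil k/2\rceil\le s_0$, with the sign chosen as in line 3 of Algorithm 2. For the lower bound, use the fourth row with $k=\lfloor2\log_2(1/c)\rfloor-2$. ∎

## Appendix

**Organization.** Appendix A shows that the term $1/\epsilon^2$ in our sample bound is necessary. Appendix B discusses related work.

## A Remarks on the Sample Bound

The dimension-free term $B_4/\epsilon^2$ is spent only on choosing a sign. It does not appear in [WZDD24]. The following claim shows that, for even $k$, the bound stated there has to be read up to the sign of the output.

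**Claim A.1.** *Fix an even $k\ge2$. For every small $\epsilon$, there is a link satisfying Assumption 1 with $c=1/2$ and $B_4,C_*=O_k(1)$ for which every learner needs $\Omega(1/\epsilon^2)$ samples, even when $\mathrm{OPT}=0$.*

*Proof.* Let $\beta$ be the $k$-th derivative of a nonzero smooth function supported in $[0,1]$. Choose $t\ge2$ so that $\Pr[t\le|z|\le t+1/t]=\epsilon^2$. Then $t^2=O(\log(1/\epsilon))$. Put
$$b(z)=\beta(t(z-t))\,\frac{\varphi(t)}{\varphi(z)},\qquad f(z)=a\,(b(z)-b(-z)),$$
where $a$ is chosen so that $\|f\|_2^2=2\epsilon$.

Integration by parts shows that $f$ is orthogonal to all polynomials of degree below $k$. Since $f$ is odd, it is also orthogonal to $h_k$. The ratio $\varphi(t)/\varphi(z)$ is $\Theta(1)$ on the support of $b$. Hence $a^2=\Theta_k(1/\epsilon)$, $\mathbb Ef^4=O_k(1)$ and $\mathbb Ef'^2=O_k(\epsilon t^2)$.

Take $\sigma=\sqrt{1-2\epsilon}\,h_k+f$. The targets $\sigma(\pm\mathbf w\cdot\mathbf x)$ are at squared distance $8\epsilon$, so no hypothesis has error at most $\epsilon$ for both. Their labels agree outside an event of probability $\epsilon^2$, so distinguishing them takes $\Omega(1/\epsilon^2)$ samples. ∎

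## B Comparison with Prior Work

### B.1 Comparison with Prior Work on Agnostically Learning SIMs

The CSQ lower bound cited in [WZDD24] is unaffected by our results, since Algorithm 1 is nonlinear in the label. Our second stage is a variant of that paper's gradient method on the truncated loss, reproved here for completeness.

The work [ZWDD25] obtains an absolute-constant ratio for monotone links, which have information exponent $1$. The work [DIKR25] gives robust learners and SQ lower bounds with complexity $d^{\Theta(m)}$ in the dimension, where $m$ is the degree of the distinguishing conditional moments. Our results determine how large that degree can be for the links of Assumption 1.

### B.2 Comparison with [DPLB24]

That work introduces the generative exponent and proves that it governs SQ and low-degree hardness. Its low-degree lower bound therefore also applies to our links. It constructs smooth links of every generative exponent, without controlling $c_k$. Lemma 2.2 shows that any such link must have a small leading coefficient, and Proposition 2.1 shows how large that coefficient can be. To our knowledge, this trade-off is new.

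### B.3 Remarks on the Techniques

Transforming labels before a spectral step is standard [MM18, CM20]. For polynomial links, [LOSW24] shows that some power of the label has information exponent at most $2$. Here the square is used for all links in $\mathcal F(k,c)$, and Proposition 2.1(b) shows that no other transformation asymptotically improves the worst-case threshold.

The functions $\mathcal H(h_j\varphi)$ in Lemma 2.3 are the classical functions of the second kind. The dual functions in Lemma 2.5 are the pattern functions of quantum homodyne tomography [LPD95].
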